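\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\ud}{\underline d}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Logarithmic Regret for Regularized Online Allocation\\ in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online allocation with possibly non-concave rewards, hard budgets and a non-separable concave regularizer. Ma, Cao, Tsang and Xia proved an $O(\log T)$ bound on the expected regret for i.i.d.\ requests, under second-order growth, smoothness and non-degeneracy conditions. We prove logarithmic regret when the requests are chosen by an adversary and only their order is random, a model in which the known bounds are of order $\sqrt T$. Apart from boundedness, we assume only second-order growth of the average dual objective around its minimizer, and even this may fail within distance $\sqrt{\log T/T}$. With probability $1-\delta$ the regret is $O(\log T+\log(1/\delta)+k)$, where $k$ requests may in addition be corrupted adaptively. Each of the three terms has a matching lower bound. The algorithm re-solves no program and knows neither the growth constant nor $k$. For i.i.d.\ requests, the result removes the smoothness and non-degeneracy conditions and lowers the dimension factor from $m^2n^2\log m$ to $\sqrt m\,n$.
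\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker serves $T$ requests one at a time from fixed stocks of $m$ resources, and each decision is final. The objective often depends on the pattern of total consumption as well as on the rewards. A publisher may want advertisers to be treated evenly, and a data center may want balanced loads. The regularized allocation problem \cite{BLM21} expresses such goals by a concave function of the average consumption.

Ma, Cao, Tsang and Xia \cite[Theorem 3]{MCTX} showed that adaptive re-solving has expected regret $O(m^2n^2\log m\cdot\log T)$ for this problem, where $n$ is the dimension of an action. Their requests are i.i.d. They assume second-order growth of the dual, a smooth response to prices and non-degeneracy, with the first two required over a range of budgets. They close by asking whether non-degeneracy is needed, and what happens under random permutation or adversarial input.

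In the random permutation model, an adversary fixes the requests and they arrive in uniformly random order. Logarithmic bounds meet two obstacles there. First, the past determines which requests remain, so the remaining budget and the future demand are dependent. The usual treatment pays $s^{-1/2}$ for this when $s$ requests remain, and these payments sum to $\sqrt T$. Second, the dual of a fixed linear instance is piecewise linear, so the response to prices is not smooth. We overcome both obstacles with a new algorithm, which also dispenses with non-degeneracy.

\subsection{Contributions}

\textit{Dual convergence in random order.} The dual objective of the last $s$ requests inherits the growth of the full dual, up to an error of order $1/s$. We show that these errors sum to $O(\log T+\log(1/\delta))$ with probability $1-\delta$ (Theorem~\ref{thm:conv}). No smoothness is used.

\textit{An algorithm without re-solving.} Algorithm~\ref{alg} fits a linear response of surplus to price and chooses the price that would clear the accumulated surplus by time $T$. A price update costs $O(m)$ operations. The prices satisfy a deterministic inequality (Proposition~\ref{prop:price}), which replaces the analysis of binding constraints.

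\textit{Regret analysis.} Theorem~\ref{thm:main} is our main result. It gives regret $O(\log T+\log(1/\delta)+k)$ in a model that contains both random permutation and i.i.d.\ input. Corollary~\ref{cor:iid} specializes it to the setting of \cite{MCTX}. Theorem~\ref{thm:lower} shows that the dependence on $T$, $\delta$, $k$ and the growth constant is optimal for random permutations. To our knowledge, this is the first logarithmic bound for this problem under random permutation input, even for online linear programming.

\subsection{Related Work}

\subsubsection{Online Linear Allocation}

For random permutation input, see \cite{Kle,AWY,KRTV,GM,LSY}. When budgets are proportional to $T$, these works give regret of order $\sqrt T$ up to logarithms. That order is necessary in the worst case \cite{Kle}.

For unknown i.i.d.\ input, Li and Ye \cite{LY} obtained $O(\log T\log\log T)$ and Bray \cite{Bray} obtained $\Theta(\log T)$. The closest recent work is by Lyu \cite{Lyu}, who attains $O(\log T)$ expected regret with first-order updates and uses curvature only around one reference price, as we do. That result needs i.i.d.\ requests, two-sided response bounds, strict complementarity and a known curvature bound.

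Degenerate instances are treated in \cite{JMZ,CW,Zha} by policies that use the arrival distribution. Li and Zhang \cite{LZ} obtain constant regret for finite models. Xu et al.\ \cite{XSG} obtain polylogarithmic regret for non-stationary input when a sample of each request is supplied in advance.

\subsubsection{Online Convex Allocation}

Agrawal and Devanur \cite{AD} reduced allocation with concave objectives to online learning. They obtained square-root regret in random order, and faster rates for smooth objectives under i.i.d.\ input. Balseiro, Lu and Mirrokni gave square-root bounds for regularized problems \cite{BLM21} and bounds for corrupted input \cite{BLM23}. Our regret decomposition follows their use of a shifted comparator to pay for early stopping. For online optimization without budgets, fast rates in random order are known \cite{Sha,GKL,SKM}. The use of uniform convergence to compare past and future requests appears in \cite{Sha}.

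Our price rule is a self-tuning regulator in the sense of \cite{AW}, aimed at a remaining-budget target like those of \cite{LY,MCTX}. Its analysis uses the standard recursion for online ridge regression \cite{AzW} and a boundary correction similar to that of \cite{Cut}. Regret bounds in terms of the distances from the iterates to the comparator appear in \cite{EK,CO}. In Proposition~\ref{prop:price} the distances may be measured from any point, which need not be the comparator.

\subsection{Notations}

We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $x^+=x\vee0$. Put $\ell=\log(eT)$. The letters $C$ and $c$ denote positive absolute constants.

\section{Regularized Online Allocation Problem}

A request $(f_t,b_t)$ consists of a reward function $f_t$ and a matrix $b_t\in\RR^{m\times n}$. Actions lie in a compact set $\cX\subset\RR^n$ containing $0$. The hindsight optimum is
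\begin{equation}\label{eq:primal}
\mathrm{OPT}=\max_{x_1,\dots,x_T\in\cX}\Big\{\sum_{t=1}^Tf_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^Tb_tx_t\Big):\ \sum_{t=1}^Tb_tx_t\preceq Td\Big\}.
\end{equation}
We assume neither concavity of $f_t$ nor convexity of $\cX$. Maxima are assumed to be attained, with measurable selections. An online algorithm chooses $x_t$ after seeing the first $t$ requests, and must keep $\sum_{s\le t}b_sx_s\preceq Td$ for every $t$. Its $\Reg$ is $\mathrm{OPT}$ minus the objective value of its actions. This is a random variable, and \cite{MCTX} bounds its mean. Subtracting constants, we take $f_t(0)=r(0)=0$.

We work with \emph{shuffled input}. An adversary fixes unknown laws $\cP_1,\dots,\cP_T$, and a uniformly random permutation $\pi$ is drawn. Given $\pi$, the \emph{clean} requests are independent, and the $t$-th has law $\cP_{\pi(t)}$. Point masses give the random permutation model. Equal laws give the i.i.d.\ model.

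The adversary may also replace at most $k$ clean requests by requests of its choice. At time $t$ it may use $\pi(1),\dots,\pi(t)$, the first $t$ clean requests, the past actions and independent randomness. The algorithm is not told which requests were replaced. Both $\mathrm{OPT}$ and the algorithm are evaluated on the requests actually presented.

\subsection{The dual problem}

Let $\cZ$ be the domain of $r$. It is a compact convex set containing every possible consumption vector $bx$. For a price $\nu\in\RR^m$ define
\[
\phi_{f,b}(\nu)=\max_{x\in\cX}\{f(x)-\ip\nu{bx}\},\qquad
h(\nu)=\max_{a\in\cZ,\ a\preceq d}\{r(a)+\ip\nu a\},\qquad D_t=\phi_{f_t,b_t}+h.
\]
Adding and subtracting $\ip\nu{\sum_tb_tx_t}$ in \eqref{eq:primal} gives weak duality:
\begin{equation}\label{eq:weak}
\mathrm{OPT}\le\sum_{t=1}^TD_t(\nu)\qquad\text{for every }\nu.
\end{equation}
Put $\Phi_i=\E_{\cP_i}\phi_{f,b}$, $\Phi=T^{-1}\sum_i\Phi_i$ and $D=\Phi+h$. In the random permutation model, $D$ is the normalized dual of the adversary's instance. The price $\nu$ corresponds to the sum $\lambda+\mu$ of the two multipliers in \cite{MCTX}.

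\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{as:b}
There are known constants $G,F>0$ and $L\ge0$ with the following properties.
\begin{enumerate}
\item $\norm a\le G$ on $\cZ$, and $r$ is concave and $L$-Lipschitz on $\cZ$.
\item $f(x)+r(a)\le F$ for every request, clean or not, and all $x\in\cX$, $a\in\cZ$.
\item $\min_jd_j\ge\ud$, where $0<\ud\le G$.
\end{enumerate}
Moreover, there is $\Gamma\ge G$ such that $\norm x\,\norm b_F\le\Gamma$ for every clean request and all $x\in\cX$.
\end{assumption}

If $\norm x\norm b\le G$, one may take $\Gamma=G\sqrt{m\wedge n}$. For accept/reject decisions this is $\Gamma=G$. Set
\[
R=2L\vee\frac{8F}{\ud},\qquad\Omega=\{\nu:\norm\nu\le R\},
\]
and let $\nu^*$ minimize $D$ over $\Omega$. Each $\phi_{f,b}$ is convex and $G$-Lipschitz. Since $F\le GR/8$, we have
\begin{equation}\label{eq:basic}
0\le D_t\le F+2GR\le3GR\ \text{ on }\Omega,\qquad D(\nu^*)\le D(0)\le F.
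\end{equation}

\begin{assumption}[Second-order growth beyond radius $\rho$]\label{as:g}
For some $\alpha>0$ and $\rho\ge0$,
\[
D(\nu)-D(\nu^*)\ge\frac\alpha2\norm{\nu-\nu^*}^2\qquad\text{for all }\nu\in\Omega\text{ with }\norm{\nu-\nu^*}>\rho.
\]
\end{assumption}

The condition concerns one function at one budget. It allows kinks in $D$ and in $r$, and binding constraints with zero multiplier. Local growth is enough: by convexity, growth with constant $\alpha_0$ within distance $s_0\le2R$ of $\nu^*$ gives
\begin{equation}\label{eq:local}
\alpha=\frac{\alpha_0s_0}{2R},\qquad\rho=0.
\end{equation}
With $\rho=2R$ the assumption holds for every input and every $\alpha$.

\section{Dual Convergence}

When $s$ periods remain, the conditional mean of the next clean dual function is
\[
\bar D_s=\frac1s\sum_{t>T-s}\Phi_{\pi(t)}+h.
\]
The current price is correlated with $\bar D_s$. We therefore need a bound, uniform in $\nu$, on the loss of growth
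\[
W_s(\nu)=[D(\nu)-D(\nu^*)]-[\bar D_s(\nu)-\bar D_s(\nu^*)].
\]
This section uses only Assumption~\ref{as:b}. Proofs are in the supplement.

\subsection{Localized Rademacher complexity}

We localize around $\nu^*$, as in \cite{BBM,MCTX}. A contraction inequality takes the place of the smoothness used in \cite{MCTX}. Fix $\kappa>0$ and define
\[
\varepsilon_s=\frac{16\Gamma}{\kappa\sqrt s},\qquad
K_s=\sup_{\nu\in\RR^m}\frac{W_s(\nu)-\frac\kappa{16}\norm{\nu-\nu^*}^2}{\norm{\nu-\nu^*}\vee\varepsilon_s}\ \ge0.
\]

\begin{proposition}\label{prop:rad}
For $1\le s\le T$ we have $\E K_s^2\le442\,\Gamma^2/s$.
\end{proposition}

\subsection{Convergence result}

Put
\[
U_s=\sup_{\nu\in\RR^m}\Big\{W_s(\nu)-\frac\kappa8\norm{\nu-\nu^*}^2\Big\}\ge0,\qquad
\Lambda=\Gamma^2\log(eT)+G^2\log(1/\delta).
\]

\begin{theorem}[Dual convergence in random order]\label{thm:conv}
For every $\kappa>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
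\[
\sum_{s=1}^TU_s\le\frac{C\Lambda}\kappa.
\]
\end{theorem}

A union bound over $s$ would produce a product of logarithms. We instead apply Talagrand's inequality for permutations once, to the norm of $(K_1,\dots,K_T)$. Hardy's inequality shows that its sensitivity does not grow with $T$.

\section{Algorithm Framework}

The algorithm works with the normalized price $z_t=\nu_t/R$ and a normalized surplus $y_t$. It fits the model $y\approx\beta z+w$ with a scalar slope $\beta$. It then picks the price whose predicted surplus would cancel the accumulated surplus over the remaining periods. We never assume that the model is correct or that the fitted slope is positive.

\begin{algorithm}[ht]
\caption{Least-squares pricing}\label{alg}
Input: $T,d,r,\cZ,G,R$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $(\beta_t,w_t)\in\RR\times\RR^m$ minimize $\beta^2+\norm w^2+\sum_{s<t}\norm{y_s-\beta z_s-w}^2$.
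\item Set
\[
q_t=\frac{\sum_{s<t}y_s}{T-t+2},\qquad v_t=-q_t-w_t,\qquad z_t=\frac{v_t}{\beta_t\vee\norm{v_t}},\qquad\nu_t=Rz_t,
\]
with $z_t=0$ if $v_t=0$. Call the period \emph{saturated} if $\norm{v_t}>\beta_t^+$.
\item Receive $(f_t,b_t)$. Let $x_t$ attain $\phi_{f_t,b_t}(\nu_t)$ and let $a_t$ attain $h(\nu_t)$. If $x_t$ would violate a budget, stop and play $0$ in this and all later periods. Otherwise play $x_t$ and set $g_t=(a_t-b_tx_t)/(2G)$.
\item Set $y_t=g_t+(-\ip{g_t+q_t}{z_t})^+z_t$ if the period is saturated, and $y_t=g_t$ otherwise.
\end{enumerate}
\end{algorithm}

Step 1 needs only four running sums. With all sums over $s<t$,
\[
\beta_t=\frac{\sum\ip{z_s}{y_s}-\ip{\sum z_s}{\sum y_s}/t}{1+\sum\norm{z_s}^2-\norm{\sum z_s}^2/t},\qquad
w_t=\frac{\sum y_s-\beta_t\sum z_s}t.
\]
A period therefore costs $O(m)$ operations in addition to Step 3.

\begin{proposition}[Price inequality]\label{prop:price}
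Run Steps 1, 2 and 4 with any vectors $g_t$ of norm at most $1$. For all $t\le T$, all $\gamma\in(0,1/2]$ and all $p,u$ in the unit ball,
\[
\sum_{s\le t}\ip{g_s}{z_s-u}\le\frac\gamma2\sum_{s\le t}\norm{z_s-p}^2+2\gamma(T-t)+\frac{25\ell}\gamma.
\]
\end{proposition}

We will take $p=\nu^*/R$, so that growth pays for the sum of squares. We will choose $u$ afterwards, to account for the regularizer and for the resource that runs out. The freedom to choose $p$ and $u$ separately is what removes non-degeneracy.

\section{Regret Analysis}

\subsection{Regret upper bound}

\begin{theorem}[Regret upper bound]\label{thm:main}
Consider shuffled input with at most $k$ corruptions, under Assumptions~\ref{as:b} and~\ref{as:g}. Algorithm~\ref{alg} never violates a budget. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg\le C\Big(\frac1\alpha+\frac R\ud\Big)\Lambda+C\rho\sqrt{T\Lambda}+4GRk,
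\qquad\Lambda=\Gamma^2\log(eT)+G^2\log\frac1\delta.
\]
If $\cP_1=\dots=\cP_T$, then $\Gamma$ may be replaced by $G$.
\end{theorem}

Integrating the tail gives the same bound for $\E\Reg$ with $\Lambda=\Gamma^2\ell$. For $k=0$, the regret is logarithmic whenever $\rho=O(\sqrt{\log T/T})$. The algorithm uses neither $\alpha$ nor $\rho$. Taking $\rho=2R$ therefore shows that it also has expected regret $O(\sqrt{T\log T}+k)$ with no growth assumption.

\begin{corollary}[I.i.d.\ requests]\label{cor:iid}
Let $k=0$ and suppose only Assumptions 1--3 of \cite{MCTX}, at the single budget $d$. With probability at least $1-\delta$, Algorithm~\ref{alg} has
\[
\Reg=O\big(\sqrt m\,n\log(eT/\delta)\big).
\]
The hidden constant depends only on the scalar parameters of those assumptions other than $m,n$, and on their positive margin $\min_jd_j-\ud$.
\end{corollary}

Thus Assumption 4 (smoothness) and Assumption 5 (non-degeneracy) of \cite{MCTX} are not needed for logarithmic regret.

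The proof of Theorem~\ref{thm:main} starts from a decomposition that holds for every sequence of requests. Let $\tau$ be the number of periods completed before the algorithm stops, with $\tau=T$ if it never stops.

\begin{proposition}\label{prop:dec}
Under Assumption~\ref{as:b}, for every $0<\kappa\le\ud/(4R)$,
\[
\Reg\le\underbrace{\sum_{t\le\tau}\Big[D_t(\nu^*)-D_t(\nu_t)+\frac\kappa4\norm{\nu_t-\nu^*}^2\Big]}_{\mathsf R_1}
+\underbrace{\sum_{t>\tau}[D_t(\nu^*)-2F]}_{\mathsf R_2}+\frac{201G^2\ell}\kappa.
\]
\end{proposition}

Let $D_t^\circ$ be the dual function of the clean request at time $t$. Define $\mathsf R_1^\circ$ and $\mathsf R_2^\circ$ by replacing $D_t$ with $D_t^\circ$, keeping the same prices and the same $\tau$.

\begin{lemma}\label{lem:1}
Under Assumptions~\ref{as:b} and~\ref{as:g}, if $0<\kappa\le\alpha$, then $\mathsf R_1^\circ\le C\Lambda/\kappa+\kappa\rho^2T/2$ with probability at least $1-\delta$. For equal laws, $\Gamma$ may be replaced by $G$.
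\end{lemma}

\begin{lemma}\label{lem:2}
Under Assumption~\ref{as:b}, $\mathsf R_2^\circ\le3GR\log(T/\delta)$ with probability at least $1-\delta$.
\end{lemma}

The theorem follows by charging each corruption separately and optimizing $\kappa$.

\subsection{Lower bound}

Logarithmic lower bounds are known for i.i.d.\ input \cite{Bray,LY,MCTX}. The following bounds hold for fixed multisets that themselves satisfy Assumption~\ref{as:g}. Take $m=n=1$, $\cX=\cZ=[0,1]$, $b_t=1$, $r=0$ and $d=\ud=1/2$, with $G=\Gamma=F=1$ and $R=16$.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $T$ exceed an absolute constant, and let $0<\varepsilon\le1/100$ with $\varepsilon T$ an integer. Fix any online algorithm, possibly randomized. Each of (i)--(iii) holds for some multiset of requests in random order that satisfies Assumption~\ref{as:g} with $\alpha=\varepsilon/68$ and $\rho=0$.
\begin{enumerate}
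\item[(i)] If $T\ge\varepsilon^{-3}$, then $\E\Reg\ge c\alpha^{-1}\log T$.
\item[(ii)] If $\log100\le\log(1/\delta)\le\varepsilon^2T$, then $\Reg\ge c\alpha^{-1}\log(1/\delta)$ with probability at least $\delta$.
\item[(iii)] If $1\le k\le\varepsilon T/10$, then $k$ corruptions can force $\E\Reg\ge k/8$.
\end{enumerate}
Moreover, let $0<\rho\le1$ and $\log100\le\log(1/\delta)\le10^{-5}T$. Then some multiset satisfying Assumption~\ref{as:g} with $\alpha=1/34$ and radius $\rho$ has $\Reg\ge c\rho\sqrt{T\log(1/\delta)}$ with probability at least $\delta$.
\end{theorem}

Here $R/\ud=32\le1/\alpha$. For $\rho=0$, every term of Theorem~\ref{thm:main} is therefore matched up to an absolute constant. The term in $\rho$ is matched up to a factor $\sqrt{\log T}$.

\section{Applications}

\subsection{Online linear programming}

Let $\cX=\{0,1\}$, $f(x)=vx$, $r=0$ and $\norm b\le\bar b$. The usual dual objective is $D_0(\lambda)=\ip d\lambda+\Phi(\lambda)$ for $\lambda\succeq0$. Suppose it has growth constant $\alpha_0$ beyond radius $\rho_0$ on $\Omega\cap\RR^m_+$, around its minimizer $\lambda^*$ on that set.

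Take $\cZ$ to be the ball of radius $G=\Gamma=\norm d+2\bar b$, and write $\nu=\nu^+-\nu^-$. In the definition of $h(\nu)$, use the point equal to $d_j$ where $\nu_j\ge0$ and to $-2\bar b\nu_j^-/\norm{\nu^-}$ elsewhere. Since $\Phi$ is $\bar b$-Lipschitz, this gives
\[
D(\nu)\ge D_0(\nu^+)+\bar b\norm{\nu^-},
\]
with equality for $\nu\succeq0$. One of $\norm{\nu^+-\lambda^*}$ and $\norm{\nu^-}$ is at least $\norm{\nu-\lambda^*}/2$. Hence Assumption~\ref{as:g} holds with $\alpha=(\alpha_0/4)\wedge(\bar b/(2R))$ and $\rho=2\rho_0$. No strict complementarity or upper bound on a density is required. The guarantee also holds against the fractional optimum, which satisfies \eqref{eq:weak} too.

As an example, consider the multi-secretary problem with values in $[0,1]$ and $dT$ positions. Let $\lambda^*$ be the $dT$-th largest value. Suppose that each of $(\lambda^*,\lambda^*+s]$ and $[\lambda^*-s,\lambda^*)$ contains at least $c_0sT-w$ values for all $s\le s_0$, where $s_0\le1$. At distance $s$ from $\lambda^*$, the outward slope of $D_0$ is at least
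\[
c_0(s\wedge s_0)-w/T\ge2\alpha_0s-w/T,\qquad\alpha_0=c_0s_0/(4R).
\]
Integration gives growth $\alpha_0$ beyond $\rho_0=2w/(\alpha_0T)$. So every such list with $w=O(\sqrt{T\log T})$ has regret $O(\log(T/\delta))$ in random order.

\subsection{Online max-min fairness and load balancing}

If $\Phi$ is strongly convex near $\nu^*$, then so is $D$, and \eqref{eq:local} applies to every Lipschitz concave regularizer. This includes positive multiples of $\min_j(a_j/d_j)$ and of $-\max_j(a_j/d_j)$. The treatment in \cite[Section 7.3]{MCTX} asks that the extreme coordinate be unique at the optimum. Here ties are allowed. This matters because these regularizers are designed to equalize coordinates.

\subsection{Smooth regularizers}

Suppose $\nabla r$ is $H$-Lipschitz. Suppose also that $\{a\in\cZ:a\preceq d\}$ contains the $s_0$-neighborhood of the convex hull of all consumption vectors, so that the budgets are slack. Then no growth condition on the requests is needed.

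Indeed, $D$ is coercive. At a global minimizer $p$ there is $a^*\in\partial h(p)\cap(-\partial\Phi(p))$. This point lies in the closed convex hull of the consumption vectors, so $p=-\nabla r(a^*)\in\Omega$. Put $\alpha=H^{-1}\wedge(s_0/(2R))$ and use $a^*+\alpha(\nu-p)$ in the definition of $h(\nu)$. For $\nu\in\Omega$ this gives
\[
D(\nu)-D(p)\ge\Big(\alpha-\frac{H\alpha^2}2\Big)\norm{\nu-p}^2\ge\frac\alpha2\norm{\nu-p}^2.
\]
Every bounded multiset therefore has logarithmic regret in random order.

\section{Discussion}

Logarithmic regret in regularized allocation requires neither independent requests, nor smoothness, nor non-degeneracy. Some condition on the instance is unavoidable, by the last part of Theorem~\ref{thm:lower}. Two quantitative questions remain. We do not know whether $\Gamma$ can be replaced by $G$ in random order when both $m$ and $n$ are large. We also do not know whether the factor $\sqrt{\log T}$ in the term involving $\rho$ can be removed without knowledge of $\rho$.

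\newpage
\appendix
\begin{center}\Large\bf Supplement\end{center}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:rad}}

We use three known facts.
\begin{enumerate}
\item[(a)] \emph{Comparison} (\cite[Theorem 4]{Hoe}; see \cite{GN} for vectors). Draw $s$ labels uniformly and record how often each label occurs. The mean of a convex function of this count vector is no larger without replacement than with replacement.
\item[(b)] \emph{Contraction} \cite{Mau}. Let $\psi_l:\RR^n\to\RR$ be $\bar x$-Lipschitz, and let $\sigma_l$ and $\xi_l$ be independent Rademacher signs and vectors. For any maps $u_l$ into $\RR^n$,
\[
\E\sup_\nu\sum_l\sigma_l\psi_l(u_l(\nu))\le\sqrt2\,\bar x\,\E\sup_\nu\sum_l\ip{\xi_l}{u_l(\nu)}.
\]
\item[(c)] \emph{Efron--Stein.} A function of $s$ independent variables that changes by at most $\Delta$ when one variable changes has variance at most $s\Delta^2/4$.
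\end{enumerate}

For fixed $\nu$, $W_s(\nu)$ is affine in the count vector of the last $s$ labels. So $K_s$ is convex and nonnegative, and $K_s^2$ is convex. By (a), we may assume that the labels $i_1,\dots,i_s$ are independent. Then $W_s(\nu)$ is the centered average of the variables $\Phi_{i_l}(\nu^*)-\Phi_{i_l}(\nu)$.

Let $M(\varepsilon)=\sup_{\norm{\nu-\nu^*}\le\varepsilon}W_s(\nu)\ge0$, and draw independent requests $(f_l,b_l)\sim\cP_{i_l}$. The function $\phi_{f_l,b_l}(\nu)$ is an $\bar x$-Lipschitz function of $b_l^\top(\nu-\nu^*)$, where $\bar x=\max_{\cX}\norm x$. Symmetrization, Jensen's inequality and (b) give
\begin{align*}
\E M(\varepsilon)&\le\frac2s\,\E\sup_{\norm{\nu-\nu^*}\le\varepsilon}\sum_l\sigma_l[\phi_{f_l,b_l}(\nu^*)-\phi_{f_l,b_l}(\nu)]\\
&\le\frac{2\sqrt2\,\bar x\varepsilon}s\,\E\Big\lVert\sum_lb_l\xi_l\Big\rVert\le\frac{2\sqrt2\,\Gamma\varepsilon}{\sqrt s}.
\end{align*}
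Changing one label changes $W_s(\nu)$ by at most $2G\norm{\nu-\nu^*}/s$. By (c) and $G\le\Gamma$, we get $\E M(\varepsilon)^2\le9\Gamma^2\varepsilon^2/s$.

Split $\RR^m$ into the ball of radius $\varepsilon_s$ around $\nu^*$ and the dyadic shells outside it. Since $\kappa\varepsilon_s/16=\Gamma/\sqrt s$,
\[
K_s\le\frac{M(\varepsilon_s)}{\varepsilon_s}+\sum_{j\ge1}\Big(\frac{M(2^j\varepsilon_s)}{2^{j-1}\varepsilon_s}-\frac{2^{j-1}\Gamma}{\sqrt s}\Big)^+.
\]
The inequality $(y-u)^+\le y^2/(4u)$ for $u>0$ yields
\[
\E K_s\le\Big(3+9\sum_{j\ge1}2^{1-j}\Big)\frac\Gamma{\sqrt s}=\frac{21\Gamma}{\sqrt s}.
\]
Finally, changing one label changes $K_s$ by at most $2G/s$. So $\operatorname{Var}K_s\le G^2/s$, and $\E K_s^2\le442\Gamma^2/s$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

By the definition of $K_s$,
\[
U_s\le\sup_{x\ge0}\Big\{K_s\,(x\vee\varepsilon_s)-\frac\kappa{16}x^2\Big\}
\le\frac{\kappa\varepsilon_s^2}{16}+\frac{4K_s^2}\kappa=\frac{16\Gamma^2}{\kappa s}+\frac{4K_s^2}\kappa.
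\]
It suffices to show that $Q=(\sum_sK_s^2)^{1/2}$ satisfies $Q^2\le C\Lambda$ with probability at least $1-\delta$.

Fix $\pi$ with $Q(\pi)>0$, and put $u_s=K_s(\pi)/Q(\pi)$. For another permutation $\pi'$, let $J_l$ be the indicator that $\pi$ and $\pi'$ differ at position $T-l+1$. Cauchy--Schwarz and the sensitivity $2G/s$ of $K_s$ give
\begin{equation}\label{eq:sens}
Q(\pi)-Q(\pi')\le\sum_su_s[K_s(\pi)-K_s(\pi')]\le2G\sum_l\omega_lJ_l,\qquad\omega_l=\sum_{s\ge l}\frac{u_s}s.
\end{equation}
By Hardy's inequality, the averaging operator $(x_l)\mapsto(s^{-1}\sum_{l\le s}x_l)_s$ has Euclidean operator norm at most $2$. Its adjoint maps $u$ to $\omega$, so $\norm\omega\le2$. Note that $\omega$ does not depend on $\pi'$.

For a set $\mathcal A$ of permutations, the convex distance is
\[
\operatorname{dist}(\pi,\mathcal A)=\sup_{\omega\succeq0,\ \norm\omega\le1}\ \min_{\pi'\in\mathcal A}\sum_t\omega_t\mathbf 1\{\pi(t)\ne\pi'(t)\}.
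\]
Talagrand \cite[Theorem 5.1]{Tal} proved that $\E\exp(\operatorname{dist}(\pi,\mathcal A)^2/16)\le1/\PP(\mathcal A)$ for uniform $\pi$. Take $\mathcal A=\{Q^2\le884\Gamma^2\ell\}$. By Proposition~\ref{prop:rad} and Markov's inequality, $\PP(\mathcal A)\ge1/2$. By \eqref{eq:sens}, with probability at least $1-\delta$,
\[
Q\le\Gamma\sqrt{884\ell}+4G\operatorname{dist}(\pi,\mathcal A)\le\Gamma\sqrt{884\ell}+16G\sqrt{\log(2/\delta)}.
\]
Squaring completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:price}}

Put $\zeta_t=y_t+q_t$, and let $e_t=y_t-\beta_tz_t-w_t$ be the prediction error.

\medskip\noindent\textit{Step 1: the boundary correction.} We claim that, for $\norm u\le1$,
\begin{equation}\label{eq:corr}
\norm{\zeta_t}\le\norm{e_t},\qquad\norm{\zeta_t}\le1+\norm{q_t},\qquad\ip{g_t}{z_t-u}\le\ip{y_t}{z_t-u}.
\end{equation}
In an unsaturated period, $\beta_tz_t=v_t$ and $y_t=g_t$. So $e_t=\zeta_t$ and the claim holds.

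In a saturated period, $\norm{z_t}=1$ and $e_t=\zeta_t+(\norm{v_t}-\beta_t)z_t$, where the coefficient of $z_t$ is positive. The vector $\zeta_t$ is $g_t+q_t$ with its component along $z_t$ removed if that component is negative. Thus $\ip{\zeta_t}{z_t}\ge0$ and $\norm{\zeta_t}\le\norm{g_t+q_t}$, which give the first two inequalities. The third holds because $y_t-g_t$ is a nonnegative multiple of $z_t$ and $\ip{z_t}{z_t-u}\ge0$.

\medskip\noindent\textit{Step 2: regression.} Write $\theta=(\beta,w)$ and $X_t=[\,z_t\ \ I_m\,]$, and set
\[
A_t=I_{m+1}+\sum_{s\le t}X_s^\top X_s,\qquad J_t(\theta)=\norm\theta^2+\sum_{s\le t}\norm{y_s-X_s\theta}^2.
\]
Expanding $J_{t-1}$ around its minimizer $(\beta_t,w_t)$ gives
\[
\min J_t-\min J_{t-1}=\min_\Delta\{\Delta^\top A_{t-1}\Delta+\norm{e_t-X_t\Delta}^2\}=e_t^\top(I-H_t)e_t,
\]
where $H_t=X_tA_t^{-1}X_t^\top$. We have $\norm{H_t}\le1$ because $A_t-X_t^\top X_t$ is positive definite. Sum this identity, apply \eqref{eq:corr}, and bound $\min J_t$ by $J_t(\gamma,-\gamma p)$. With $V_t=\sum_{s\le t}\norm{z_s-p}^2$, we obtain
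\begin{equation}\label{eq:ridge}
\sum_{s\le t}(1-\norm{H_s})\norm{\zeta_s}^2\le2\gamma^2+\sum_{s\le t}\norm{y_s}^2-2\gamma\sum_{s\le t}\ip{y_s}{z_s-p}+\gamma^2V_t.
\end{equation}

Put $z_0=0$, $\bar z_t=(t+1)^{-1}\sum_{s=0}^tz_s$ and $\sigma_t=1+\sum_{s=0}^t\norm{z_s-\bar z_t}^2$. The Schur complement of the block $(t+1)I_m$ in $A_t$ is $\sigma_t$. Block inversion gives
\[
H_t=\frac{I_m}{t+1}+\frac{(z_t-\bar z_t)(z_t-\bar z_t)^\top}{\sigma_t}.
\]
The mean minimizes a sum of squared distances. Hence $\sigma_t-\sigma_{t-1}\ge\norm{z_t-\bar z_t}^2$ and $\sigma_T\le T+1$. As $\sigma_0=1$,
\begin{equation}\label{eq:lev}
\sum_{t\le T}\norm{H_t}\le\sum_{t\le T}\Big(\frac1{t+1}+\log\frac{\sigma_t}{\sigma_{t-1}}\Big)\le2\ell.
\end{equation}

\medskip\noindent\textit{Step 3: the accumulated surplus.} Let $N_t=T-t+1$. Then $\sum_{s\le t}y_s=N_tq_{t+1}$ and $q_{t+1}=q_t+\zeta_t/N_t$. Since $y_t=\zeta_t-q_t$,
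\[
N_t\norm{q_{t+1}}^2-N_{t-1}\norm{q_t}^2=\Big(1+\frac1{N_t}\Big)\norm{\zeta_t}^2-\norm{y_t}^2.
\]
Sum this from $q_1=0$ and combine it with \eqref{eq:ridge}:
\begin{equation}\label{eq:pot}
N_t\norm{q_{t+1}}^2+2\gamma\sum_{s\le t}\ip{y_s}{z_s-p}\le\gamma^2V_t+2\gamma^2+\sum_{s\le t}\Big(\norm{H_s}+\frac1{N_s}\Big)\norm{\zeta_s}^2.
\end{equation}

Suppose first that $\norm{q_s}\le3$ for all $s\le t$. Then $\norm{\zeta_s}\le4$. By \eqref{eq:lev} and $\sum_s1/N_s\le\ell$, the right side of \eqref{eq:pot} is at most $\gamma^2V_t+49\ell$. Also $\sum_{s\le t}\ip{y_s}{p-u}\le2N_t\norm{q_{t+1}}$. Together with \eqref{eq:corr}, this gives
\begin{equation}\label{eq:end}
\sum_{s\le t}\ip{g_s}{z_s-u}\le\frac\gamma2V_t+\frac{49\ell}{2\gamma}+N_t\Big(2\norm{q_{t+1}}-\frac{\norm{q_{t+1}}^2}{2\gamma}\Big).
\end{equation}
The last term is at most $2\gamma N_t\le2\gamma(T-t)+\ell/(2\gamma)$, which proves the claim in this case.

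Otherwise, let $t'<t$ be the first index with $\norm{q_{t'+1}}>3$. Then \eqref{eq:end} holds at $t'$. Since $\gamma\le1/2$, its last term is at most $-3N_{t'}$. The periods $t'+1,\dots,t$ add at most $2(t-t')\le2N_{t'}$ to the left side, and $V_{t'}\le V_t$. The claim follows again. \qed

\subsection{Proof of Proposition~\ref{prop:dec}}

For $t\le\tau$ write $c_t=b_tx_t$, and let $\bar c=T^{-1}\sum_{t\le\tau}c_t\in\cZ$. The function $a\mapsto\max_{a'\in\cZ}\{r(a')-L\norm{a-a'}\}$ is a concave $L$-Lipschitz extension of $r$ to $\RR^m$. So there is $\mu$ with $\norm\mu\le L$ such that
\[
r(a)\le r(\bar c)-\ip\mu{a-\bar c}\qquad\text{for all }a\in\cZ.
\]
Sum this over $a_1,\dots,a_\tau$ and $T-\tau$ copies of $0$. This gives $Tr(\bar c)\ge\sum_{t\le\tau}[r(a_t)+\ip\mu{a_t-c_t}]$. By Step 3 of the algorithm, $D_t(\nu_t)=f_t(x_t)+r(a_t)+\ip{\nu_t}{a_t-c_t}$. With \eqref{eq:weak} we obtain
\begin{equation}\label{eq:dec}
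\Reg\le\sum_{t\le T}D_t(\nu^*)-\sum_{t\le\tau}D_t(\nu_t)+\sum_{t\le\tau}\ip{a_t-c_t}{\nu_t-\mu}.
\end{equation}

If $\tau=T$, put $\mu'=\mu$. If $\tau<T$, some resource $j$ has $\sum_{t\le\tau}c_{tj}>Td_j-G$. Since $a_{tj}\le d_j$, we have $\sum_{t\le\tau}(a_{tj}-c_{tj})\le G-(T-\tau)\ud$. In this case let $\mu'$ be $\mu$ with $R/2$ added to coordinate $j$. In both cases $\norm{\mu'}\le R$ and
\[
\sum_{t\le\tau}\ip{a_t-c_t}{\mu'-\mu}\le\frac R2\big(G-(T-\tau)\ud\big).
\]
Apply Proposition~\ref{prop:price} with $p=\nu^*/R$, $u=\mu'/R$ and $\gamma=\kappa R/(4G)\le1/16$, and multiply by $2GR$:
\[
\sum_{t\le\tau}\ip{a_t-c_t}{\nu_t-\mu'}\le\frac\kappa4\sum_{t\le\tau}\norm{\nu_t-\nu^*}^2+\kappa R^2(T-\tau)+\frac{200G^2\ell}\kappa.
\]
Add the last two displays. The coefficient of $T-\tau$ is $\kappa R^2-R\ud/2\le-R\ud/4\le-2F$. Moreover $GR\le G^2/(4\kappa)$, because $\ud\le G$. Substituting into \eqref{eq:dec} completes the proof. \qed

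\subsection{Proof of Lemma~\ref{lem:1}}

Let $\mathcal F_t$ be generated by the adversary's independent randomness, $\pi(1),\dots,\pi(t)$ and the first $t$ clean requests. Set $\nu_t=0$ for $t>\tau+1$. Then $\nu_t$ is $\mathcal F_{t-1}$-measurable. Put $\Delta_t=\norm{\nu_t-\nu^*}$ and $Y_t=D_t^\circ(\nu^*)-D_t^\circ(\nu_t)$.

Assumption~\ref{as:g}, the minimality of $\nu^*$ and $\kappa\le\alpha$ give $D(\nu_t)-D(\nu^*)\ge\kappa(\Delta_t^2-\rho^2)/2$. Given $\mathcal F_{t-1}$, the label $\pi(t)$ is uniform among the $s=T-t+1$ unused labels. Therefore
\[
\E[Y_t\mid\mathcal F_{t-1}]=D(\nu^*)-D(\nu_t)+W_s(\nu_t)\le-\frac{3\kappa}8\Delta_t^2+\frac{\kappa\rho^2}2+U_s.
\]

Given $\mathcal F_{t-1}$, the variable $\xi_t=Y_t-\E[Y_t\mid\mathcal F_{t-1}]$ lies in an interval of length $2G\Delta_t$. By Hoeffding's lemma, $\exp\sum_{j\le t}(\eta\xi_j-\eta^2G^2\Delta_j^2/2)$ is a supermartingale for each $\eta>0$. Take $\eta=\kappa/(4G^2)$ and apply Ville's maximal inequality. With probability at least $1-\delta/2$, for all $t\le T$ at once,
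\[
\sum_{j\le t}\xi_j\le\frac\kappa8\sum_{j\le t}\Delta_j^2+\frac{4G^2}\kappa\log\frac2\delta.
\]
Use this at $t=\tau$. The terms in $\Delta_j^2$ cancel, and $U_s\ge0$, so
\[
\mathsf R_1^\circ\le\frac{\kappa\rho^2T}2+\sum_{s=1}^TU_s+\frac{4G^2}\kappa\log\frac2\delta.
\]
Now apply Theorem~\ref{thm:conv} with $\delta/2$. For equal laws, $W_s=0$ and $U_s=0$, so $\Gamma$ does not enter. \qed

\subsection{Proof of Lemma~\ref{lem:2}}

Let $B=3GR$ and $m_i=\E_{\cP_i}\exp\{(\phi_{f,b}(\nu^*)+h(\nu^*))/B\}$. We have $e^y\le1+2y$ on $[0,1]$. By \eqref{eq:basic}, the average of the $m_i$ is therefore at most $1+2F/B\le e^{2F/B}$. Conditional independence and Maclaurin's inequality give, for $1\le s\le T$,
\[
\E\exp\Big(\frac1B\sum_{t>T-s}D_t^\circ(\nu^*)\Big)=\E\prod_{t>T-s}m_{\pi(t)}\le\Big(\frac1T\sum_im_i\Big)^s\le e^{2Fs/B}.
\]
Hence $\sum_{t>T-s}[D_t^\circ(\nu^*)-2F]$ exceeds $B\log(T/\delta)$ with probability at most $\delta/T$. A union bound over $s$ covers $s=T-\tau$. \qed

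\subsection{Proof of Theorem~\ref{thm:main}}

Step 3 of the algorithm enforces feasibility. A corruption changes a summand of $\mathsf R_1$ by at most $2G\norm{\nu_t-\nu^*}\le4GR$, or a summand of $\mathsf R_2$ by at most $3GR$. Thus
\[
\mathsf R_1+\mathsf R_2\le\mathsf R_1^\circ+\mathsf R_2^\circ+4GRk.
\]
Choose
\[
\kappa=\min\Big\{\alpha,\ \frac\ud{4R},\ \frac1\rho\sqrt{\frac\Lambda T}\Big\},
\]
omitting the last entry if $\rho=0$. Apply Proposition~\ref{prop:dec}, and Lemmas~\ref{lem:1} and~\ref{lem:2} with $\delta/2$. Since $GR\le G^2/(4\kappa)$, with probability at least $1-\delta$,
\[
\Reg\le\frac{C\Lambda}\kappa+\frac{\kappa\rho^2T}2+4GRk.
\]
Finally, $\Lambda/\kappa\le\Lambda/\alpha+4R\Lambda/\ud+\rho\sqrt{T\Lambda}$ and $\kappa\rho^2T\le\rho\sqrt{T\Lambda}$. \qed

\subsection{Proof of Corollary~\ref{cor:iid}}

Assumptions 1 and 2 of \cite{MCTX} provide bounds
\[
\norm x_\infty\le\bar x,\quad\norm b\le\bar b,\quad|f|\le\bar f,\quad|r|\le\bar r,\quad\norm{\nabla r}_\infty\le\bar g,\quad d_j>\ud.
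\]
Our Assumption~\ref{as:b} holds with $G=\sqrt n\,\bar b\bar x$, $F=2(\bar f+\bar r)$, $L=\sqrt m\,\bar g$ and the budget bound $\ud\wedge G$.

Their fluid dual minimizes $\Phi(\lambda+\mu)+\max_{a\in\cZ}\{r(a)+\ip\mu a\}+\ip d\lambda$ over $\lambda\succeq0$ and $\mu$. By their Lemma 1 and its proof, its solution has $\ip d{\lambda^*}\le F$ and $\norm{\mu^*}_\infty\le\bar g$. So $p=\lambda^*+\mu^*$ lies in $\Omega$. Averaging their Assumption 3 over $b$ gives
\begin{equation}\label{eq:src}
\ip{\xi'-\xi}{\nu-p}\ge\alpha_0\norm{\nu-p}^2\qquad\text{for }\xi'\in\partial\Phi(\nu),\ \xi\in\partial\Phi(p),
\end{equation}
whenever $\norm\nu_\infty\le F/\ud+\bar g$. Here $\alpha_0=\sigma_{\min}\underline{\mathcal L}_f$ in their notation. This box contains the ball around $p$ of radius $s_0=F(1/\ud-1/\min_jd_j)>0$.

The optimality conditions give a point $a^*\in-\partial\Phi(p)$ that maximizes $r(a)+\ip{\mu^*}a$ over $\cZ$, with $a^*\preceq d$ and $\ip{\lambda^*}{d-a^*}=0$. Hence $a^*$ attains $h(p)$. For $\norm{\nu-p}\le s_0$, integrating \eqref{eq:src} along the segment from $p$ to $\nu$ gives
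\[
D(\nu)-D(p)\ge\Phi(\nu)-\Phi(p)+\ip{a^*}{\nu-p}\ge\frac{\alpha_0}2\norm{\nu-p}^2.
\]
Thus $p=\nu^*$ and \eqref{eq:local} applies. Theorem~\ref{thm:main} for equal laws bounds the regret by
\[
CG^2R\Big(\frac1{\alpha_0s_0}+\frac1{\ud\wedge G}\Big)\log\frac{eT}\delta,
\]
and $G^2R=O(n\sqrt m)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use three kinds of request: \emph{high}, with $f(x)=x$; \emph{low}, with $f(x)=0$; and \emph{flexible}, with $f(x)=x-x^2/2$. Consider a multiset with $M=\varepsilon T$ flexible and $N$ high requests, and put $x^*=(T/2-N)/M$. Call the multiset \emph{regular} if $x^*\in[1/4,3/4]$.

For a regular multiset, $D'(\nu)=\varepsilon(\nu-1+x^*)$ on $(0,1)$. So $\nu^*=1-x^*$, and the growth constant is $\varepsilon$ within distance $1/4$. Convexity and $|\nu-\nu^*|\le17$ on $\Omega$ give Assumption~\ref{as:g} with $\alpha=\varepsilon/68$ and $\rho=0$. The optimum gives $1$, $0$ and $x^*$ to the three kinds. Expanding the rewards shows that
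\begin{equation}\label{eq:id}
\Reg=\nu^*\Big(\frac T2-\sum_tx_t\Big)+(1-\nu^*)\sum_{\rm high}(1-x_t)+\nu^*\sum_{\rm low}x_t+\frac12\sum_{\rm flex}(x_t-x^*)^2.
\end{equation}
All four terms are nonnegative.

\medskip\noindent\textit{Part (i).} As in \cite{LY,MCTX}, we use the van Trees inequality \cite[Chapter 2]{Tsy}. It bounds the Bayes squared error below by the reciprocal of the mean Fisher information of the data plus that of the prior.

Draw $\theta\in[1/3,2/3]$ with density $6\cos^2(3\pi(\theta-1/2))$, whose Fisher information is $36\pi^2<356$. (Here $\pi$ is the usual constant.) Place the $M$ flexible requests uniformly at random. Make each other request high with probability $(1/2-\varepsilon\theta)/(1-\varepsilon)$, independently, and low otherwise. Given $N$, the order is uniform.

Each non-flexible request has Fisher information at most $6\varepsilon^2$ about $\theta$. Condition on the flexible positions and on the algorithm's randomness. Then $\E(x_t-\theta)^2\ge(6\varepsilon^2(t-1)+356)^{-1}$ at each flexible position $t$. Each position is flexible with probability $\varepsilon$, so
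\[
\E\sum_{\rm flex}(x_t-\theta)^2\ge\frac1{6\varepsilon}\log\Big(1+\frac{\varepsilon^2T}{60}\Big).
\]
We have $\E[x^*\mid\theta]=\theta$ and $\E(x^*-\theta)^2\le T/(4M^2)$. By Chebyshev's inequality, the multiset is irregular with probability at most $36T/M^2$. The sum above is always at most $M$. Combining \eqref{eq:id} with $(x_t-x^*)^2\ge(x_t-\theta)^2/2-(x^*-\theta)^2$ gives
\[
\E[\Reg\cdot\mathbf 1_{\rm regular}]\ge\frac1{24\varepsilon}\log\Big(1+\frac{\varepsilon^2T}{60}\Big)-\frac9\varepsilon-\frac1{8\varepsilon}.
\]
Since $\varepsilon^2T\ge T^{1/3}$, this is at least $c\varepsilon^{-1}\log T$ for large $T$. Some regular value of $N$ has conditional expected regret at least this large.

\medskip\noindent\textit{Part (ii).} Put $\lambda=\log(1/\delta)$ and $t_0=\lceil\lambda/(12\varepsilon^2)\rceil\le T/4$. Since $M\ge\lambda/\varepsilon\ge12$, there are regular multisets with $x_1^*\in[1/4,1/3]$ and $x_2^*\in[2/3,3/4]$. Let $\PP_1$ and $\PP_2$ be the corresponding laws of the first $t_0$ requests and actions.

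After any common history of length less than $t_0$, the two multisets have the same number of flexible requests left. Their remaining high counts are at least $T/8$ and differ by at most $M/2$. The same is true of their low counts. The chi-squared divergence between the laws of the next request is therefore at most
\[
\frac{2(M/2)^2}{(T/8)(3T/4)}\le6\varepsilon^2.
\]
By the chain rule, $\mathrm{KL}(\PP_1\Vert\PP_2)\le6\varepsilon^2t_0\le\lambda/2+6\varepsilon^2$.

Let $E$ be the event that at least half of the flexible requests among the first $t_0$ receive $x_t\ge1/2$. The Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy} states that $\PP_1(E)+\PP_2(E^c)\ge e^{-\mathrm{KL}}/2$. So for one of the multisets, with probability at least $\sqrt\delta/5\ge2\delta$, at least half of these requests have $|x_t-x^*|\ge1/6$. By the Chernoff bound for sampling without replacement, there are fewer than $\varepsilon t_0/2$ such flexible requests with probability at most $e^{-\varepsilon t_0/8}\le\delta$. Hence, with probability at least $\delta$, \eqref{eq:id} gives
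\[
\Reg\ge\frac{\varepsilon t_0}{288}\ge\frac\lambda{3456\,\varepsilon}.
\]

\medskip\noindent\textit{Part (iii).} Choose $N$ with $|T/2-N-M/2|\le1/2$. The adversary replaces the last $k$ requests, either all by low requests or all by high requests. Since $k\le M/10$, the presented multiset has $x^*\in[1/4,3/4]$ in both cases, so \eqref{eq:id} applies to it. The budget $B$ left after period $T-k$ is the same in both cases. By \eqref{eq:id}, the regret is at least $B/4$ in the first case and at least $(k-B)/4$ in the second. One of the two expectations is at least $k/8$.

\medskip\noindent\textit{The term in $\rho$.} Apply (ii) with $M=\lceil\sqrt{T\lambda}\,\rceil$, so that $\varepsilon=M/T\le1/100$ and $\lambda\le\varepsilon^2T$. Multiply all rewards by $\rho/2$. The regret is then at least $c\rho\sqrt{T\lambda}$ with probability at least $\delta$. The new dual has its minimizer in $[0,\rho/2]$, and its slope has absolute value at least $1/2$ outside that interval. For $\nu\in\Omega$ with $|\nu-\nu^*|>\rho$, it follows that
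\[
D(\nu)-D(\nu^*)\ge\frac{|\nu-\nu^*|}4\ge\frac{|\nu-\nu^*|^2}{68}.
\]
This is Assumption~\ref{as:g} with $\alpha=1/34$. \qed

\end{document}
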